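# An Intrinsic Convergence Test for Newton's Method in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a $C^1$ vector field on a complete finite-dimensional Riemannian manifold. Suppose that, on an open set, the covariant derivative $X'$ is invertible and its relative rate of change ($\|X'^{-1}X''\|$ in the smooth case) is at most a locally bounded Borel function $\kappa$. We prove that Newton's method converges quadratically as soon as its first step is shorter than a distance to the boundary discounted at the rate $\kappa$. The ratio $\theta$ of these two lengths obeys the sharp recursion $\theta_{k+1}\le 1-(1-\theta_k)e^{\theta_k}$. For radial nondecreasing $\kappa$ we obtain the convergence and the error bounds of the Alvarez–Bolte–Munier theorem under a strictly weaker hypothesis. Each connected component of the certified region contains exactly one singularity. Uniqueness in the majorant's ball requires an additional condition, which the earlier hypothesis implies.

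**Key-words:** vector field, Newton's method, majorant principle, discounted distance, quadratic convergence

## 1 Introduction

This paper is concerned with tests which guarantee that Newton's method, started at a given point $p_0$ of a complete finite-dimensional Riemannian manifold $M$, converges to a singularity of a vector field $X$. Such a test compares the length of the first step with some measure of the nonlinearity of $X$, and does not presuppose that a singularity exists.

In linear spaces the basic tests are those of Kantorovich [11], Smale [16] and Nesterov–Nemirovskii [13]. The first two were carried over to manifolds by Ferreira and Svaiter [8] and by Dedieu, Priouret and Malajovich [6]. Building on Zabrejko and Nguen [17], Alvarez, Bolte and Munier [1, Theorem 3.1] derived results of all three types from one radial majorant principle. Li and Wang [12] treated sections of vector bundles, Argyros, George and Dass [2] added a center condition, and Bittencourt and Ferreira [5] obtained robustness and Q-quadratic bounds.

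In [1, 2, 5, 12], the variation of $X'$ is transported back to $p_0$ along broken geodesics and measured against the fixed operator $X'(p_0)$. The analysis is thereby confined to a region where $X'$ is a perturbation of $X'(p_0)$. For instance, the test of [1] can only detect a singularity whose distance from $p_0$ is at most twice the first step.

Our aim is to remove this restriction. The central result, Theorem 3.1, rests on two changes.

First, the variation of $X'$ at $p$ is measured against $X'(p)$ itself. For a $C^2$ field we only assume that $X'$ is invertible and $\|X'(p)^{-1}X''(p)\|\le\kappa(p)$ on an open set $\Omega$.

Second, the radial majorant is replaced by
$$\rho(p)=\inf_c\int_0^T\exp\Big(-\int_0^s\kappa(c(t))\,dt\Big)ds,$$
where $c$ runs over the 1-Lipschitz curves from $p$ which end at $\partial\Omega$ or go on forever. The set $\Omega$ need not be a ball, and $\kappa$ need not be radial or monotone.

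The test is then
$$|X'(p_0)^{-1}X(p_0)|<\rho(p_0),$$
and it gives quadratic convergence with sharp universal estimates. For continuous positive $\kappa$, no larger threshold is preserved along Newton geodesics, in the sense of Proposition 3.1. The gain can be unbounded. For $X(x)=e^x-1$ on $\mathbb R$, the new test accepts every $x_0>0$, while that of [1] rejects every $x_0\ge0.49$.

Together with its limiting case, the test yields the theorem of [1] and the convergence criteria of [5, 12]. It also shows that their condition along two-piece geodesics can be replaced, as far as convergence and error bounds are concerned, by a condition along minimizing geodesics. One conclusion of [1] does not survive in full: under our hypothesis the singularity need not be unique in the majorant's ball. We prove uniqueness in each component of the certified region, and in that ball under an additional condition.

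Several ingredients have precedents. Inversion of the derivative at a moving point occurs in the affine invariant Mysovskikh theorem of Deuflhard and Heindl [7], and exponential comparison functions occur in Bach's variant of self-concordance [3]. Invariant regions defined by the length of the Newton step, and the continuation argument for uniqueness, come from [8] and [1]. Lemma 3.1 is a standard argument of discounted optimal control [4].

Notation is fixed in §2. The central result is stated in §3 and proved in §4. In §5 we specialize it to radial bounds, to the setting of [1], to self-concordant functions and to complex polynomials.

## 2 Notation and geometric preliminaries

Throughout, $(M,g)$ is a smooth, connected and complete Riemannian manifold of finite dimension $n$, with its Levi-Civita connection and its distance $d$. Open and closed balls are written $B(p,r)$ and $\overline B(p,r)$, and $d(p,\emptyset)=+\infty$. A *unit geodesic* is a geodesic of speed one.

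**Sections.** We let $X$ be a $C^1$ section of a smooth vector bundle $E\to M$ of rank $n$, equipped with a linear connection. Vector fields correspond to $E=TM$, and maps $M\to\mathbb R^n$ to the trivial bundle. The covariant derivative is a linear map $X'(p):T_pM\to E_p$. A *singularity* is a zero of $X$. Norms of tangent vectors and of multilinear maps between tangent spaces are induced by $g$.

**Parallel transport.** In both $TM$ and $E$, transport along $\gamma$ from $\gamma(a)$ to $\gamma(b)$ is denoted by $P_{\gamma,a,b}$. It is an isometry in $TM$. For a unit geodesic $\gamma$ with $u=\dot\gamma(0)$, put
$$A_\gamma(t)=P_{\gamma,t,0}\,X'(\gamma(t))\,P_{\gamma,0,t}.\tag{1}$$
Then
$$P_{\gamma,t,0}X(\gamma(t))=X(\gamma(0))+\int_0^tA_\gamma(s)u\,ds.\tag{2}$$

**Dini derivatives.** We use the mean value inequality in the following form. If $F$ is a continuous vector-valued function on an interval and $\limsup_{h\downarrow0}\|F(s+h)-F(s)\|/h\le C$ for all $s$, then $F$ is $C$-Lipschitz. Differential relations between locally Lipschitz functions are meant almost everywhere.

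## 3 Riemannian Newton's method and the intrinsic test

Let $\Omega\subset M$ be a nonempty open set and $\kappa:\Omega\to[0,+\infty)$ a locally bounded Borel function, not identically zero if $\Omega=M$. Our hypothesis is the following.

**(H)** *For every $p\in\Omega$ the map $X'(p)$ is invertible, and every unit geodesic $\gamma$ issued from $p$ satisfies*
$$\limsup_{t\downarrow0}\frac1t\,\big\|X'(p)^{-1}[A_\gamma(t)-A_\gamma(0)]\big\|\le\kappa(p).\tag{3}$$

If $X$ is $C^2$, then (3) says that $\|X'(p)^{-1}X''(p)\|\le\kappa(p)$. On $\Omega$ we set $N=X'^{-1}X$ and $\beta=|N|$. Newton's method reads
$$(\mathcal N)\qquad p_{k+1}=\exp_{p_k}[-N(p_k)].$$
We write $\beta_k=\beta(p_k)$. If some $p_k$ is a singularity, even on $\partial\Omega$, we agree that $\beta_k=0$ and $p_{k+1}=p_k$.

**Definition 3.1** *A* path *is a 1-Lipschitz curve $c$ in $\Omega$, defined on an interval starting at $0$. We associate with it*
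$$K_c(s)=\int_0^s\kappa(c(t))\,dt,\qquad J_c(s)=\int_0^se^{-K_c(t)}dt.\tag{4}$$
*A path $c:[0,T)\to\Omega$ is* terminal *if $T=+\infty$, or if $T<+\infty$ and $\lim_{s\to T}c(s)\in\partial\Omega$. The* discounted distance *$\rho(p)$ is the infimum of $J_c(T)$ over the terminal paths with $c(0)=p$.*

In practice $\rho$ can be bounded from below by exhibiting a single function. Put $|\nabla v|(p)=\limsup_{q\to p}|v(q)-v(p)|/d(p,q)$.

**Lemma 3.1** *(i) The function $\rho$ is positive, finite and locally Lipschitz. It satisfies $\kappa\rho\le1$ and $\rho\le d(\cdot,M\setminus\Omega)$. Along every path,*
$$\rho(c(0))\le J_c(s)+e^{-K_c(s)}\rho(c(s)).\tag{5}$$
*(ii) If $v:\Omega\to[0,+\infty)$ is locally Lipschitz, tends to $0$ at every point of $\partial\Omega$, and satisfies*
$$|\nabla v|+\kappa v\le1\quad\text{on }\Omega,\tag{6}$$
*then $v\le\rho$.*

*Proof.* (i) On a small ball $\overline B(p,\varepsilon)\subset\Omega$ we have $\kappa\le C$, so $\rho(p)\ge\varepsilon e^{-C\varepsilon}$. The constant path gives $\kappa\rho\le1$. A minimizing geodesic to a nearest point of $M\setminus\Omega$ gives $\rho\le d(\cdot,M\setminus\Omega)$. If $\Omega=M$, a path which travels to a point where $\kappa>0$ and rests there shows that $\rho$ is finite. Concatenation of paths gives (5). Applied to short minimizing geodesics, (5) shows that $\rho$ is locally 1-Lipschitz.

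(ii) Let $c$ be a terminal path from $p$ with $J_c(T)<+\infty$. By (6), the function $J_c+e^{-K_c}v(c)$ is nondecreasing. It is therefore enough to show that $e^{-K_c(s)}v(c(s))\to0$ as $s\to T$. This is clear if $T<+\infty$. Otherwise $v(c(s))\le v(p)+s$, and $se^{-K_c(s)}\le2[J_c(s)-J_c(s/2)]\to0$. $\square$

Define
$$\theta(p)=\frac{\beta(p)}{\rho(p)},\qquad \psi(t)=1-(1-t)e^t=\sum_{j\ge2}\frac{j-1}{j!}\,t^j .$$
The series shows that $\psi(t)$ and $\psi(t)/t$ increase on $(0,1]$. Since $\psi(1)=1$, it also gives $\psi(t)\le t^2$ on $[0,1]$.

**Theorem 3.1** *Assume (H) and let $p_0\in\Omega$. Set $\rho_0=\rho(p_0)$, $t_0=\theta(p_0)$ and $t_{k+1}=\psi(t_k)$.*

*(i) If $t_0<1$, the sequence $(\mathcal N)$ is well defined in $\Omega$ and converges to a singularity $p^*\in\Omega$.*

*(ii) If $t_0<1$, then $t_k\le t_0^{2^k}$ and, for every $k\ge0$,*
$$\theta(p_{k+1})\le\psi(\theta(p_k))\le\theta(p_k)^2,\tag{7}$$
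$$\beta_k\le\rho_0t_k,\qquad d(p_k,p^*)\le\sum_{j\ge k}\beta_j\le\rho_0\log\frac1{1-t_k},\tag{8}$$
$$\rho(p_k)\log(1+\theta(p_k))\le d(p_k,p^*)\le\rho(p_k)\log\frac1{1-\theta(p_k)}.\tag{9}$$

*(iii) Each connected component of the open set $W=\{p\in\Omega:\theta(p)<1\}$ is invariant under $(\mathcal N)$ and contains exactly one singularity. This singularity is the limit of every Newton sequence started in the component. If $t_0<1-1/e$, then $p^*$ is also the only singularity in $B(p_0,\rho_0)$.*

*(iv) If $t_0=1$, the sequence $(\mathcal N)$ is still well defined. It converges to a singularity in $\overline\Omega$, unless its steps join up into a single unit geodesic $[0,+\infty)\to\Omega$.*

**Remark 3.1** The estimates are sharp. For $X(x)=e^x-1$ on $\Omega=\mathbb R$ we have $\kappa=\rho=1$, $\theta(x)=|1-e^{-x}|$ and $W=(-\log2,+\infty)$. For $x_0>0$ there is equality in the first inequality of (7), in (8), and on the right of (9). For $-\log2<x_0<0$ there is equality on the left of (9) at $k=0$. The field $X(x)=e^x$ has $\theta\equiv1$ and no singularity. Hence the threshold $1$ cannot be raised, and the exception in (iv) does occur.

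**Remark 3.2** For $X(x)=e^x-1$, every majorant admissible in [1, 5, 12] is at least $\beta_0-1-2r+e^r$; see (19) below. It can vanish only if $\beta_0\le2\log2-1$, which forces $x_0<0.49$. More generally, an argument which needs $|X'(x_0)^{-1}X'(x)-1|<1$ on a ball centered at $x_0$ and containing the iterates is limited to $x_0\le\log2$. We do not claim that Theorem 3.1 contains the criteria of [2, 7], which use information on pairs of points that $\kappa$ does not record.

The function $\rho$ is also optimal for each given $M$, $\Omega$ and continuous positive $\kappa$, in the following sense. Let $v$ be continuous on $\Omega$, with $0<v\le d(\cdot,M\setminus\Omega)$. Consider a point $p\in\Omega$ and a $C^2$ map $Y$ from a neighborhood of $p$ into $\mathbb R^n$ such that
$$Y'\text{ is invertible},\qquad\|Y'^{-1}Y''\|\le\kappa,\qquad|Y'(p)^{-1}Y(p)|=v(p).$$
We call $v$ *stable* if, for all such $p$ and $Y$, the inequality $|Y'^{-1}Y|\le v$ holds on an initial arc of the Newton geodesic of $Y$ issued from $p$. Persistence along the Newton geodesic is also the mechanism of [1, Lemma 4.3].

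**Proposition 3.1** *If $\kappa$ is continuous and positive, then $\rho$ is the largest stable function.*

## 4 Proof of Theorem 3.1

We treat in turn convergence, uniqueness and the limiting case, and then prove Proposition 3.1.

### 4.1 Existence and convergence

#### 4.1.1 Preliminary results

The first lemma compares an arbitrary discount rate with the constant rate $1/\rho_0$.

**Lemma 4.1** *Let $c$ be a path from $p_0$, and put $\bar\rho(s)=e^{K_c(s)}(\rho_0-J_c(s))$. Then:*

*(i) $\bar\rho$ is nonincreasing, and $\bar\rho(s)\le\min\{\rho_0,\rho(c(s))\}$.*

*(ii) $\rho_0-J_c(s)\le\rho_0e^{-s/\rho_0}$.*

*(iii) $K_c(s)\le s/\rho_0$ whenever $s<\rho_0$.*

*Proof.* (i) The inequality $\bar\rho\le\rho(c)$ is (5). Hence $\bar\rho'=\kappa(c)\bar\rho-1\le0$, and $\bar\rho(0)=\rho_0$.

(ii) For $w=\rho_0-J_c$, the inequality $\bar\rho\le\rho_0$ reads $w\le-\rho_0w'$. So $w(s)e^{s/\rho_0}$ is nonincreasing.

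(iii) Here $J_c(s)\le s<\rho_0$, so $\bar\rho(s)>0$. By (i),
$$\bar\rho(s)K_c(s)\le\int_0^s\kappa(c)\bar\rho=\bar\rho(s)-(\rho_0-s).$$
Divide by $\bar\rho(s)$ and use $\bar\rho(s)\le\rho_0$. $\square$

**Lemma 4.2** *Let $\gamma:[0,T]\to\Omega$ be a unit geodesic, with $u=\dot\gamma(0)$ and $K=K_\gamma(T)$.*

*(i) The function $\nu(t)=P_{\gamma,t,0}N(\gamma(t))$ is Lipschitz, and $|\nu'-u|\le\kappa(\gamma)|\nu|$.*

*(ii) The vector $w=A_\gamma(0)^{-1}A_\gamma(T)u$ satisfies $|w|\le e^K$. If $K\le1$, then $\langle w,u\rangle\ge e^{-K}$.*

*Proof.* Write $A=A_\gamma$. Hypothesis (3) at the point $\gamma(t)$ gives
$$\limsup_{h\downarrow0}\frac1h\,\|A(t)^{-1}[A(t+h)-A(t)]\|\le\kappa(\gamma(t)).$$
Since $A$ is continuous and $\kappa(\gamma)$ is bounded, $A$ is Lipschitz, and $\|A^{-1}A'\|\le\kappa(\gamma)$.

(i) By (2), $(A\nu)'=Au$. Thus $\nu'=u-A^{-1}A'\nu$.

(ii) The nonvanishing curve $z(t)=A(t)^{-1}A(T)u$ joins $w$ to $u$, and $|z'|\le\kappa(\gamma)|z|$. Write $z=|z|\omega$ with $|\omega|=1$. Then $((\log|z|)')^2+|\omega'|^2\le\kappa(\gamma)^2$. Let $a=\log|w|$ and let $\alpha$ be the angle between $w$ and $u$. Minkowski's inequality gives $a^2+\alpha^2\le K^2$, whence $|w|\le e^K$.

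Suppose that $K\le1$. For $0\le x<K$ we have $\tan x\le x/\sqrt{1-x^2}\le x/\sqrt{K^2-x^2}$. Integration over $[0,\alpha]$ yields
$$-\log\cos\alpha\le K-\sqrt{K^2-\alpha^2}\le K+a .$$
Therefore $\langle w,u\rangle=e^a\cos\alpha\ge e^{-K}$. $\square$

Set $s_k=\sum_{j<k}\beta_j$ and $L=\sum_{j\ge0}\beta_j$. The *Newton polygon* $c:[0,L)\to M$ is defined by
$$c(s_k+t)=\gamma_k(t):=\exp_{p_k}[tu_k],\qquad u_k=-N(p_k)/\beta_k,\qquad0\le t<\beta_k .$$
Let $\nu_k$ be the function that Lemma 4.2 associates with $\gamma_k$. The next lemma is the key step. It implies that the discounted length $J_c(L)$ of the whole polygon is at most the length of its first edge.

**Lemma 4.3** *If $t_0\le1$, then $(\mathcal N)$ is well defined, $c([0,L))\subset\Omega$, and for $0\le s<L$,*
$$\beta(c(s))\le m(s):=\beta_0-s+\int_0^s\kappa(c)\beta(c)\le e^{K_c(s)}(\beta_0-J_c(s)).\tag{10}$$
*If $\beta(c(s))=m(s)$ for some $s=s_k+t$ with $0\le t<\beta_k$, then $\nu_k(t)=-m(s)u_k\neq0$.*

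*Proof.* Suppose that the polygon has been constructed in $\Omega$ up to and including $p_k$, and that (10) holds on $[0,s_k]$. This is true for $k=0$. If $\beta_k=0$ there is nothing more to do. Otherwise (10), the inequality $\beta_0\le\rho_0$ and Lemma 4.1(i) give
$$\beta_k\le\rho(p_k)\le d(p_k,M\setminus\Omega).$$
So $\gamma_k(t)\in\Omega$ for $0\le t<\beta_k$. As $\nu_k(0)=-\beta_ku_k$, Lemma 4.2(i) yields
$$|\nu_k(t)+(\beta_k-t)u_k|\le I_k(t):=\int_0^t\kappa(\gamma_k)\beta(\gamma_k).\tag{11}$$
Consequently
$$\beta(\gamma_k(t))\le\beta_k-t+I_k(t)\le m(s_k)-t+I_k(t)=m(s_k+t).$$
If the two ends are equal, the triangle inequality used here is an equality. Since $\beta_k-t>0$, the vector $\nu_k(t)$ is then a positive multiple of $-u_k$, which proves the last assertion.

From $m'=-1+\kappa(c)\beta(c)$ we get
$$e^{-K_c(s)}m(s)=\beta_0-J_c(s)-\int_0^se^{-K_c}\kappa(c)\,[m-\beta(c)].\tag{12}$$
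This proves (10) on $[0,s_{k+1})$.

If $p_{k+1}\in\Omega$, then (10) extends to $s_{k+1}$ by continuity and the induction proceeds. If $p_{k+1}\notin\Omega$, the edge is a terminal path, so $\beta_k\le\rho(p_k)\le J_{\gamma_k}(\beta_k)$. This forces $\kappa(\gamma_k)=0$ almost everywhere on the edge. By (11), $\beta(\gamma_k(t))\to0$ as $t\uparrow\beta_k$. Since $X=X'N$ and $X'$ is continuous on $M$, the point $p_{k+1}$ is a singularity, and $L=s_{k+1}$. $\square$

#### 4.1.2 Proof of (i) and (ii)

We may assume that $0<t_0<1$. Since $\beta_0<\rho_0$, the closed first edge lies in $\Omega$. For $0\le s\le\beta_0$ we have $\bar\rho(s)>0$. By (10) and Lemma 4.1(ii),
$$\beta(c(s))\le\bar\rho(s)\Big(1-\frac{\rho_0-\beta_0}{\rho_0-J_c(s)}\Big)\le\bar\rho(s)\big(1-(1-t_0)e^{s/\rho_0}\big).\tag{13}$$
By Lemma 4.1(i), the edge lies in $W$. Taking $s=\beta_0$ gives
$$\theta(p_1)\le\psi(t_0),\qquad\beta_1\le\rho_0\psi(t_0)=\beta_0\,\psi(t_0)/t_0 .$$
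From (10) and Lemma 4.1(i) we also get
$$\rho(p_1)-\beta_1\ge e^{K_c(\beta_0)}(\rho_0-\beta_0)\ge\rho_0-\beta_0 .$$

The same reasoning applies at every iterate, which proves (7). The monotonicity of $\psi(t)$ and $\psi(t)/t$ then gives, by induction, $\theta(p_k)\le t_k\le t_0^{2^k}$ and $\beta_k\le\rho_0t_k$. Since $t_j=\log(1-t_{j+1})-\log(1-t_j)$, we have
$$\sum_{j\ge k}t_j=-\log(1-t_k).$$
Hence $\{p_k\}$ has a limit $p^*$, and (8) holds. Moreover $d(p_k,M\setminus\Omega)\ge\rho(p_k)\ge\rho_0-\beta_0>0$. So $p^*\in\Omega$, and $\beta(p^*)=\lim\beta_k=0$.

It suffices to prove (9) for $k=0$, where the upper bound is contained in (8). By (2), a unit geodesic $\sigma$ with $\sigma(0)\in\Omega$ and $X(\sigma(T))=0$ satisfies
$$-N(\sigma(0))=\int_0^TA_\sigma(0)^{-1}A_\sigma(t)\dot\sigma(0)\,dt.\tag{14}$$
Let $T=d(p_0,p^*)$. The lower bound is obvious if $T\ge\rho_0$. Otherwise a minimizing geodesic from $p_0$ to $p^*$ lies in $\Omega$. Then (14) and Lemmas 4.2(ii) and 4.1(iii) give $\beta_0\le\rho_0(e^{T/\rho_0}-1)$, as required. $\square$

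### 4.2 Uniqueness

#### 4.2.1 An auxiliary result

Suppose that $t_0\le1$ and $L<+\infty$. Then $\{p_k\}$ has a limit $p^*\in\overline\Omega$. This limit is a singularity, because either the sequence stops or $X(p_k)=X'(p_k)N(p_k)$ with $|N(p_k)|\to0$. We put $c(s)=p^*$ for $s\ge L$.

**Lemma 4.4** *Let $t_0\le1$, $L\le D<+\infty$ and $c([0,D))\subset\Omega$. Suppose that for every $s\in[0,D)$ and every unit geodesic $\sigma$ from $c(s)$ with $X(\sigma(D-s))=0$, the number*
$$\eta=\langle-N(c(s)),\dot\sigma(0)\rangle$$
*is positive, and is at least $m(s)$ when $s<L$. Then $p^*$ is the only singularity in $\overline B(p_0,D)$.*

*Proof.* Let $q\ne p^*$ be another one. The continuous function $h(s)=s+d(c(s),q)$ satisfies $h(0)\le D<h(D)$. Let $s<D$ be the largest solution of $h(s)=D$, and let $\sigma$ be a minimizing unit geodesic from $c(s)$ to $q$.

Since $\eta>0$, we have $c(s)\neq p^*$, so $s<L$. Then
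$$m(s)\le\eta\le\beta(c(s))\le m(s).$$
By the equality cases of the Cauchy–Schwarz inequality and of Lemma 4.3, both $\dot\sigma(0)$ and the right derivative of $c$ at $s$ equal $-N(c(s))/\beta(c(s))$. Thus $c(s+t)=\sigma(t)$ and $h(s+t)=D$ for small $t>0$. This contradicts the choice of $s$. $\square$

#### 4.2.2 Proof of (iii)

The set $W$ is open because $\theta$ is continuous. Let $C$ be one of its components. By (13), $C$ is invariant under $(\mathcal N)$. The limit of a Newton sequence in $C$ belongs to $W$, hence to $C$.

By (8), the iterates of the continuous Newton map converge locally uniformly on $W$. The limit therefore depends continuously on the starting point. Singularities in $\Omega$ are isolated, by the inverse function theorem, so the limit is constant on $C$. As singularities are fixed by $(\mathcal N)$, there is exactly one in $C$.

Now let $t_0<1-1/e$, and choose any $D$ with $-\rho_0\log(1-t_0)\le D<\rho_0$. By (8), $L\le D$. Take $s$ and $\sigma$ as in Lemma 4.4. Let $\tilde c$ be the curve $c|_{[0,s]}$ followed by $\sigma|_{[0,D-s]}$. Both $c|_{[0,D]}$ and $\tilde c$ lie in $\Omega$, because $D<\rho_0$. Lemma 4.1 gives
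$$K_{\tilde c}(D)\le1,\qquad J_{\tilde c}(D)\ge\rho_0(1-e^{-D/\rho_0})\ge\beta_0 .$$
By (14) and Lemma 4.2(ii),
$$\eta\ge J_\sigma(D-s)=e^{K_c(s)}\big(J_{\tilde c}(D)-J_c(s)\big).$$
This quantity is positive, and by (10) it is at least $m(s)$ when $s<L$. We apply Lemma 4.4 and let $D\uparrow\rho_0$. $\square$

### 4.3 Proof of (iv)

The sequence is well defined by Lemma 4.3, and the case $L<+\infty$ was settled in §4.2.1. Suppose that $L=+\infty$. By (8), no iterate satisfies $\theta(p_k)<1$. Hence, for every $k$,
$$\rho(p_k)\le\beta_k\le m(s_k)\le e^{K_c(s_k)}(\beta_0-J_c(s_k))\le\rho(p_k).$$
All these inequalities are equalities. By (12), $\kappa(c)[m-\beta(c)]=0$ almost everywhere.

Fix $k$. The relation $\nu_k(t)=-m(s_k+t)u_k$ holds at $t=0$. Let $\tau$ be the largest $t\in[0,\beta_k]$ at which it holds. By the last assertion of Lemma 4.3, $\beta(\gamma_k(t))<m(s_k+t)$ for $\tau<t<\beta_k$. So $\kappa(\gamma_k)=0$ almost everywhere on that interval. There we have $\nu_k'=u_k$ and $m'=-1$, so the relation persists. Therefore $\tau=\beta_k$.

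This means that $u_{k+1}=\dot\gamma_k(\beta_k)$. The polygon has no corner, and is a geodesic. $\square$

### 4.4 Proof of Proposition 3.1

The computations (11) and (12) are local. Applied to a map $Y$ with $|Y'(p)^{-1}Y(p)|=\rho(p)$, they give
$$|Y'^{-1}Y|(\gamma(s))\le e^{K_\gamma(s)}(\rho(p)-J_\gamma(s))\le\rho(\gamma(s))$$
on an initial arc of the Newton geodesic $\gamma$. So $\rho$ is stable.

Conversely, let $v$ be stable. Fix $p\in\Omega$, a unit vector $u\in T_pM$ and a number $0<a<\kappa(p)$. In normal coordinates at $p$ with $e_1=u$, define
$$Y(x)=x-\big(v(p)+\tfrac12ax_1^2\big)e_1 .$$
Then $\|Y'(p)^{-1}Y''(p)\|=a$, so $\|Y'^{-1}Y''\|\le\kappa$ near $p$. The Newton geodesic is $\gamma(s)=\exp_p[su]$. For small $s>0$, stability gives
$$v(\gamma(s))\ge\frac{v(p)-s+as^2/2}{1-as}=v(p)-(1-av(p))s+o(s).$$
Letting $a\uparrow\kappa(p)$, we find that the lower right Dini derivative of $v$ along any unit geodesic is at least $-(1-\kappa v)$. Integrating in both directions along a unit geodesic $\gamma:[0,T]\to\Omega$, we obtain
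$$|v(\gamma(T))-v(\gamma(0))|\le\int_0^T(1-\kappa v)(\gamma(s))\,ds .$$
Thus $v$ is locally Lipschitz and satisfies (6). It tends to $0$ at $\partial\Omega$, so $v\le\rho$ by Lemma 3.1(ii). $\square$

## 5 Special cases

### 5.1 Radial bounds

Let $0<R<+\infty$ and $\beta_0>0$. Let $\mu:[0,R)\to[0,+\infty)$ be nondecreasing, right-continuous, and positive on $(0,R)$. Set
$$\phi(r)=\beta_0-\int_0^r\exp\Big(-\int_0^s\mu\Big)ds,\qquad0\le r\le R.\tag{15}$$
This function is strictly convex and decreasing. If $\phi(R)\le0$, it has a unique zero $r^*$. The scalar Newton sequence $r_0=0$, $r_{k+1}=r_k-\phi(r_k)/\phi'(r_k)$ then increases strictly to $r^*$.

**Theorem 5.1 (Radial test)** *Assume (H) with $\Omega=B(p_0,R)$ and $\kappa=\mu(d(p_0,\cdot))$, and suppose that $\phi(R)\le0$.*

*(i) The sequence $(\mathcal N)$ is well defined and converges to a singularity $p^*\in\overline B(p_0,r^*)$. For all $k$,*
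$$d(p_0,p_k)\le r_k,\qquad\beta_k\le r_{k+1}-r_k,\qquad d(p_k,p^*)\le r^*-r_k,\tag{16}$$
$$\frac{\beta_{k+1}}{r_{k+2}-r_{k+1}}\le\Big(\frac{\beta_k}{r_{k+1}-r_k}\Big)^2.\tag{17}$$

*(ii) Suppose that every unit geodesic $\sigma$, with $u=\dot\sigma(0)$ and $r=d(p_0,\sigma(0))<r^*$, satisfies*
$$\langle A_\sigma(0)^{-1}A_\sigma(t)u,u\rangle\ge\frac{\phi'(r+t)}{\phi'(r)},\qquad0\le t<r^*-r.\tag{18}$$
*Then $p^*$ is the only singularity in $\overline B(p_0,r^*)$. Condition (18) holds automatically if $\int_0^{r^*}\mu\le1$.*

*Proof.* (i) A terminal path from $p_0$ lasts at least a time $R$, and along it $\kappa(c(s))\le\mu(s)$ for $s<R$. Hence $\rho_0\ge\beta_0-\phi(R)\ge\beta_0$, and Lemma 4.3 applies.

Put $h_k=r_{k+1}-r_k$. Assume that $s_k\le r_k$ and $\beta_k\le h_k$, which is true for $k=0$. Then the $k$-th edge lies in $\overline B(p_0,r_{k+1})\subset\Omega$. By (11),
$$I_k'(t)\le\mu(r_k+t)\,(\beta_k-t+I_k(t)),\qquad\beta_{k+1}\le I_k(\beta_k).$$
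Gronwall's lemma yields $\beta_{k+1}\le\beta_k^2G(\beta_k)$, where
$$G(b)=\int_0^1(1-x)\,\mu(r_k+xb)\exp\Big(b\int_x^1\mu(r_k+yb)\,dy\Big)dx .$$
The function $G$ is nondecreasing. Since $\phi''=\mu|\phi'|$ and $\phi(r_k)+h_k\phi'(r_k)=0$, Taylor's formula gives
$$h_k^2G(h_k)=\frac1{|\phi'(r_{k+1})|}\int_0^{h_k}(h_k-t)\phi''(r_k+t)\,dt=\frac{\phi(r_{k+1})}{|\phi'(r_{k+1})|}=h_{k+1}.$$
This proves (17) and completes the induction. In particular $L\le r^*$, so the sequence converges to a singularity. The estimates (16) follow by summation.

(ii) The function $y=-\phi/\phi'$ solves $y'=-1+\mu y$ with $y(0)=\beta_0$. On $[0,L)$ we have $m'\le-1+\mu m$, so $m\le y$ there.

We apply Lemma 4.4 with $D=r^*$. We have $d(p_0,c(s))\le s$, and the quotient $\phi'(r+t)/\phi'(r)=\exp(-\int_r^{r+t}\mu)$ is nonincreasing in $r$. Hence (14) and (18) give
$$\eta\ge\int_0^{r^*-s}\frac{\phi'(s+t)}{\phi'(s)}\,dt=y(s)>0,$$
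and uniqueness follows.

Finally, $K_\sigma(t)\le\int_r^{r+t}\mu$. So (18) follows from Lemma 4.2(ii) when $\int_0^{r^*}\mu\le1$. $\square$

**Remark 5.1** The condition $\phi(R)\le0$ is sharp for every $\mu$ and in every dimension. Extend $\phi$ to a $C^1$ function on $\mathbb R$ which is affine on each side of $[0,R]$. The field $X(x)=(\phi(x_1),x_2,\dots,x_n)$ satisfies (H) on $B(0,R)$ with $\kappa(x)=\mu(|x|)$. It has no singularity in $\overline B(0,R)$ if $\phi(R)>0$.

**Remark 5.2** Some additional assumption is needed in (ii). Take $X(z)=e^z-1-b$ on $\mathbb C$, with $p_0=0$, $0<b<1$, $\mu=1$ and $R$ large. Then $r^*=-\log(1-b)$. The singularities are the points $\log(1+b)+2\pi ij$, $j\in\mathbb Z$, and $\overline B(0,r^*)$ contains arbitrarily many of them as $b\to1$.

### 5.2 The Alvarez–Bolte–Munier theorem and a one-piece version

Assume that $X'(p_0)$ is invertible and that $\beta_0=|X'(p_0)^{-1}X(p_0)|>0$. Let $\ell:[0,R]\to[0,+\infty)$ be nondecreasing, right-continuous, and positive on $(0,R]$. As in [1], suppose that
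$$\phi(r)=\beta_0-r+\int_0^r(r-s)\ell(s)\,ds$$
has a unique zero $r^*$ in $[0,R]$, and that $\phi(R)\le0$. By convexity, $\phi'<0$ on $[0,r^*)$ and $\phi<0$ on $(r^*,R]$.

In the two conditions below, $\zeta:[0,r]\to M$ is any minimizing unit geodesic from $p_0$ with $0\le r<R$, and $\gamma$ is any unit geodesic from $\zeta(r)$. The hypothesis of [1] implies, by [1, Lemma 4.2], the *two-piece condition*
$$\big\|X'(p_0)^{-1}P_{\zeta,r,0}[A_\gamma(t)-A_\gamma(0)]\big\|\le\int_r^{r+t}\ell,\qquad0\le t<R-r.\tag{19}$$
The majorant conditions of [5, 12] also imply an inequality of this form. Dividing by $t$ and letting $t\downarrow0$, we get the *one-piece condition*
$$\limsup_{t\downarrow0}\frac1t\big\|X'(p_0)^{-1}P_{\zeta,r,0}[A_\gamma(t)-A_\gamma(0)]\big\|\le\ell(r).\tag{20}$$
For a $C^2$ field it reads $\|X'(p_0)^{-1}P_{\zeta,r,0}X''(\zeta(r))\|\le\ell(r)$.

**Theorem 5.2 (One-piece majorant principle)** *Under the above assumptions on $\phi$ and condition (20), the sequence $(\mathcal N)$ is well defined and converges to a singularity $p^*\in\overline B(p_0,r^*)$. The estimates (16) and (17) hold, and $X'(p^*)$ is invertible if $\phi'(r^*)<0$. If in addition $\phi'(r^*)\le-1/e$, or if (19) holds, then $p^*$ is the only singularity in $\overline B(p_0,R)$.*

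*Proof.* Let $\zeta:[0,r]\to M$ be a minimizing unit geodesic from $p_0$ with $r\le R$, and put $Q(s)=X'(p_0)^{-1}A_\zeta(s)$. Apply (20) to each initial arc of $\zeta$, with $\gamma$ its continuation. This shows that $Q$ is Lipschitz with $\|Q'\|\le\ell$, so
$$\|Q(s)-I\|\le1+\phi'(s),\qquad0\le s\le r.\tag{21}$$
If $\phi'(r)<0$, it follows that $X'(\zeta(r))$ is invertible, with
$$X'(\zeta(r))^{-1}=P_{\zeta,0,r}\,Q(r)^{-1}X'(p_0)^{-1}P_{\zeta,r,0},\qquad\|Q(r)^{-1}\|\le\frac1{|\phi'(r)|}.\tag{22}$$

By (20) and (22), hypothesis (H) holds on $B(p_0,r^*)$ with the nondecreasing profile $\mu=\ell/|\phi'|$. As $\exp(-\int_0^r\mu)=|\phi'(r)|$, formula (15) returns the present $\phi$. Theorem 5.1, with $R$ replaced by $r^*$, gives the convergence and the estimates. The assertion on $X'(p^*)$ follows from (21).

If $\phi'(r^*)\le-1/e$, then $\int_0^{r^*}\mu\le1$. If (19) holds, then (22) gives
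$$\|A_\sigma(0)^{-1}A_\sigma(t)-I\|\le1-\frac{\phi'(r+t)}{\phi'(r)},$$
which implies (18). In both cases $p^*$ is the only singularity in $\overline B(p_0,r^*)$.

Finally, suppose that $\zeta(r)$ is a singularity, with $r\le R$. By (2) and (21),
$$\beta_0\ge\int_0^r\langle Q(s)\dot\zeta(0),\dot\zeta(0)\rangle\,ds\ge\beta_0-\phi(r).$$
So $\phi(r)\ge0$, that is, $r\le r^*$. $\square$

**Remark 5.3** Theorem 5.2 contains parts (i)–(iv) of [1, Theorem 3.1]. Part (v) of that theorem concerns only the scalar sequence $\{r_k\}$, which is unchanged. We do not know whether (20) alone implies uniqueness in $\overline B(p_0,R)$ when $\phi'(r^*)>-1/e$.

### 5.3 Self-concordant functions

Let $f$ be a $C^\infty$ function on an open convex set $U\subset\mathbb R^n$. Assume that $f''$ is positive definite, that $f\to+\infty$ at $\partial U$, and that $|f'''(x)[h,h,h]|\le2|h|_x^3$, where $|h|_x^2=f''(x)[h,h]$. The Newton decrement is $\lambda(x)=|f''(x)^{-1}f'(x)|_x$.

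We use two facts from [13]:

(a) $|f'''(x)[h_1,h_2,h_3]|\le2|h_1|_x|h_2|_x|h_3|_x$.

(b) If $|y-x|_x<1$, then $y\in U$ and $|h|_y\ge(1-|y-x|_x)|h|_x$.

We endow $U$ with the Hessian metric $g=f''$, whose geometry is studied in [14].

**Theorem 5.3** *If $\lambda(x_0)<1$, the geodesic iteration $x_{k+1}=\exp_{x_k}[-f''(x_k)^{-1}f'(x_k)]$ of the Hessian metric converges to the minimizer of $f$, and $\lambda(x_{k+1})\le\psi(\lambda(x_k))$.*

*Proof.* By (b), the Riemannian ball $B(x,1/4)$ lies in the compact subset $\{y:|y-x|_x\le1/2\}$ of $U$. So $(U,g)$ is complete.

The Levi-Civita connection has Christoffel form $\Gamma(u,w)=\frac12(f'')^{-1}f'''[u,w]$. Regard $X=f'$ as a section of the trivial bundle. Then $X'=f''$ and $X''=f'''-f''\Gamma=\frac12f'''$. By (a), (H) holds on $\Omega=U$ with $\kappa=1$. Thus $\rho=1$ and $\theta=\lambda$, and Theorem 3.1 applies. $\square$

**Remark 5.4** The existence of a minimizer when $\lambda<1$ is classical, and $f(x)=-\log x$ shows that the constant is sharp. Theorem 3.1 thus reaches the exact constant, whereas the specialization in [1, Theorem 5.2] stops at $3-2\sqrt2$. The iterations differ, since [1] uses straight steps. See [15] for a geodesic Newton scheme on symmetric cones, and [10] for self-concordance on manifolds.

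### 5.4 Complex polynomials

**Theorem 5.4** *Let $f$ be a complex polynomial of degree $d\ge2$, and let $\delta>0$ be the distance from $z_0$ to the zeros of $f'$. If*
$$d\,|f(z_0)/f'(z_0)|\le\delta,$$
*then Newton's method started at $z_0$ converges to a root of $f$ in $\overline B(z_0,\delta)$. The factor $d$ cannot be replaced by a smaller one.*

*Proof.* We may assume that $f(z_0)\ne0$. Let $c_1,\dots,c_{d-1}$ be the zeros of $f'$. On $B(z_0,\delta)$,
$$\Big|\frac{f''(z)}{f'(z)}\Big|=\Big|\sum_j\frac1{z-c_j}\Big|\le\frac{d-1}{\delta-|z-z_0|}.$$
For $\mu(r)=(d-1)/(\delta-r)$ and $R=\delta$, formula (15) gives $\phi(R)=\beta_0-\delta/d\le0$. Theorem 5.1 applies.

For sharpness take $f(z)=z^d+1$. Its Newton map $T(x)=((d-1)x-x^{1-d})/d$ is an increasing bijection from $(0,+\infty)$ onto $\mathbb R$, and $T(x)<(1-1/d)x$. The successive positive preimages $x_j$ of $0$ therefore tend to $+\infty$. Started at $x_j$, the method reaches the critical point $0$, which is not a root, and breaks down. Yet at $x_j$ we have $d\beta_0/\delta=1+x_j^{-d}\to1$. $\square$

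**Remark 5.5** For $f(z)=z^d-a$ and $z_0=1$ the condition becomes $|a-1|\le1$. This is the convergence region obtained by Guo [9] for that particular family.
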